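# Every layer counts: a depth hierarchy for memorization with ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-layer ReLU networks memorize any $N$ points with labels in $\mathbb R^m$ using $O(\sqrt{Nm})$ hidden nodes. For one-hot labels, a fourth layer removes the factor $\sqrt m$. We ask how much of this factor depth can remove when the labels have a few continuous degrees of freedom. For labels on a polynomial curve, such as binomial distributions or cosine features, we show that $L$ layers need $\sqrt N\,m^{\Theta(1/L)}$ nodes, and that this many suffice. In particular, three layers gain nothing from the structure, and no fixed depth meets the bound given by counting degrees of freedom. The result extends to mixtures of points on the curve. We then prove a strict hierarchy: for every $L\ge 3$, there is a label set on which $L+1$ layers memorize all datasets with polynomially fewer nodes than $L$ layers.

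## 1 Introduction

Depth makes memorization cheaper. A ReLU network with one hidden layer needs about $N$ nodes to fit $N$ arbitrary points. Yun, Sra, and Jadbabaie [17] showed that a second hidden layer lowers this to $\Theta(\sqrt N)$, and that $O(\sqrt{Nm})$ nodes suffice for labels in $\mathbb R^m$ with $m\le N$. For one-hot labels they obtained $O(\sqrt N+m)$, by memorizing one number per point and decoding it in an additional layer.

Do further layers help? For scalar labels, the VC dimension bound of [2] limits the gain at any fixed depth to a logarithmic factor. For unrestricted vector labels, counting parameters shows that $\sqrt{Nm}$ is already optimal. This leaves structured vector labels, which we study through the following quantity.

**Definition 1.1.** For a label set $Y\subseteq\mathbb R^m$, let $n_L(Y,N)$ be the smallest number of hidden nodes in an $L$-layer fully-connected ReLU network $f_\theta$ with the following property:

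> **For all** distinct inputs $x_1,\dots,x_N$ and **for all** $y_1,\dots,y_N\in Y$, **there exists** $\theta$ with $f_\theta(x_i)=y_i$ for every $i$.

Suppose each label is determined by one real number, for example $y=(1,t,\dots,t^{m-1})$. The one-hot construction suggests that about $\sqrt N$ nodes should suffice. On the other hand, no ReLU network computes even $t\mapsto t^2$, which suggests that all $Nm$ entries must be stored. We show that the answer moves between these two extremes as the depth grows.

### 1.1 Summary of our contributions

**1. Memorizing structured labels.** In Section 3, labels are mixtures of $r$ points on a polynomial curve in $\mathbb R^m$, and $N\ge m^4$.

- Theorem 3.2 gives a necessary condition on the *product* of the layers' parameter counts. When $m/r$ is large, it implies that $L$ layers need $\Omega\big(\sqrt{rN}\,(m/r)^{1/(2L-4)}\big)$ nodes. Thus the three-layer bound of [17] cannot be improved even for labels on a curve.
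- Theorem 3.4 shows that $m^{o(1)}\sqrt{rN}\,(m/r)^{1/(L-2)}$ nodes suffice for each fixed even $L\ge6$. The best previous bound that we know for these labels is $O(\sqrt{Nm})$, at any depth.

**2. A strict depth hierarchy.** In Section 4 we compare consecutive depths.

- Theorem 4.1 gives, for each $L\ge3$, a label set with $n_L\ge N^{1/(48L^2)}\,n_{L+1}$. To our knowledge, a polynomial gap between fixed depths in this model had been published only for two versus three layers.

### 1.2 Related work

**Finite sample expressivity.** Constructions with one hidden layer appear in [3, 18], and constructions with about $\sqrt N$ nodes in [8, 17]. Madden [9] shows that $\Theta(\sqrt{Nm})$ nodes are necessary and sufficient for generic data with a broad class of smooth activations. For separated inputs and finitely many scalar labels, depth reduces the number of parameters [10, 15, 16], but a polynomial saving there requires depth growing with $N$.

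**Depth separation.** Oscillating functions separate depths by counting linear pieces [14]. They give particular datasets that deep networks fit with far fewer than $\sqrt N$ nodes. Definition 1.1 quantifies over all labelings, and our separations lie above $\sqrt N$.

**Sources of our techniques.** Our lower bound adapts the dimension argument of Shoup and Smolensky [13] for bounded-depth circuits that evaluate polynomials, in a form close to that of Raz [11]. Our construction starts from the product trees used in fast polynomial evaluation [5, 7]. It also uses Behrend's sphere construction [4] and dense graphs made of large induced matchings [1, 12], which have been applied to sharing communication channels [1, 6]. The new step is to use these graphs to fold a product tree into a ReLU network whose node count is about the square root of the number of stored values.

## 2 Problem setting and notation

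We write $[a]=\{1,\dots,a\}$, and logarithms are to base two. An $L$-layer fully-connected neural network (FNN) computes

$$a^0=x,\qquad a^l=\sigma(\boldsymbol W^la^{l-1}+\boldsymbol b^l)\quad(l\in[L-1]),\qquad f_\theta(x)=\boldsymbol W^La^{L-1}+\boldsymbol b^L .$$

Its hidden widths are $d_1,\dots,d_{L-1}$, and $d_L=m$. Unless stated otherwise, $\sigma(t)=\max\{t,0\}$. The input dimension is arbitrary and does not enter our bounds. The symbol $\kappa$ denotes a factor $2^{O(\sqrt{\log m})}$ with an absolute implied constant, which may change between occurrences.

We use one earlier theorem.

**Fact 2.1** ([17, Theorem 3.1]). *A 3-layer ReLU FNN with $4\lfloor d_1/4\rfloor\lfloor d_2/(4d)\rfloor\ge N$ can fit any $N$ distinct inputs to any labels in $[-1,1]^d$.*

After rescaling the output layer, $O(\sqrt{Nd}+d)$ nodes therefore suffice for any labels in $\mathbb R^d$.

## 3 Finite sample expressivity with structured labels

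**Assumption 3.1.** The coordinates of $\gamma:[0,1]\to\mathbb R^m$ form a basis of the polynomials of degree less than $m$. For $r\in[m]$, the label set is

$$Y_r=\Big\{\sum_{k=1}^r\lambda_k\gamma(t_k)\;:\;t_k\in[0,1],\ \lambda_k\ge0,\ \sum_k\lambda_k=1\Big\}.$$

The set $Y_1$ is the curve itself. With the Bernstein basis, $Y_r$ consists of mixtures of $r$ binomial distributions on $m$ ordered classes. With the Chebyshev basis, $Y_1$ consists of cosine features $(\cos j\phi)_{0\le j<m}$. We call the $\lambda_k$ and $t_k$ the *latent parameters* of a label.

### 3.1 Main results

We begin with the lower bound.

**Theorem 3.2.** *Consider an $L$-layer FNN whose activation is piecewise linear with finitely many pieces. Put $W_1=2d_1$ and $W_l=d_l(d_{l-1}+1)$ for $2\le l\le L$, and suppose that*

$$\prod_{l=1}^L e\Big(1+\frac{W_l}{rN}\Big)<\frac mr.\tag{1}$$

*Fix any $N$ inputs on a line. Then, for almost every choice of the latent parameters of $y_1,\dots,y_N\in Y_r$,*

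$$\inf_\theta\ \max_{i\in[N]}\|f_\theta(x_i)-y_i\|>0.$$

**Corollary 3.3.** *If $L\ge3$ and $N\ge m^3$, then*

$$n_L(Y_r,N)^2\ \ge\ rN\Big(\frac{(m/r)^{1/(L-2)}}{200}-1\Big).$$

*The same bound holds for some subset of $Y_r$ with at most $N$ elements.*

The next theorem shows that the exponent does decay like $1/L$.

**Theorem 3.4.** *If $N\ge m^4$ and $h$ is an integer with $2\le h\le\sqrt{\log m}$, then*

$$n_{2h+2}(Y_r,N)\ \le\ \kappa\,\sqrt{rN}\,(m/r)^{1/(2h)}.$$

An identity layer costs $2m$ nodes, so odd depths are covered as well. Hence, for fixed $L\ge3$ and $\epsilon>0$, large $m$, $r\le m^{1-\epsilon}$ and $N\ge m^4$,

$$n_L(Y_r,N)=\sqrt{rN}\,(m/r)^{\Theta(1/L)}.$$

**Proof ideas.** Once the activation pattern is fixed, each output has degree at most one in each layer's parameters. Products of outputs therefore span a small space, whereas the corresponding products of label entries are linearly independent. Comparing dimensions proves Theorem 3.2 (Appendix A).

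For Theorem 3.4, we write each label as a truncated product of $h$ polynomials, where the longer factors are shared by more data points. The shared factors are stored on induced matchings of dense weight matrices, and ReLU gates select the matching that the current point needs (Appendix B).

### 3.2 Discussion

**How far the known bounds can be improved.** Take $r=1$ and $m$ large. Fact 2.1 and Corollary 3.3 give $n_3(Y_1,N)=\Theta(\sqrt{Nm})$, so for three layers a curve is as expensive as all of $\mathbb R^m$. Six layers need at most $\sqrt N\,m^{1/4+o(1)}$ nodes, and $O(\sqrt{\log m})$ layers need at most $\sqrt N\,m^{o(1)}$. No fixed depth achieves $O(\sqrt N+m)$. The one-hot bound of [17, Proposition 3.2] thus does not extend to this one-parameter family, for any constant number of decoding layers.

**The number of edges.** The deep construction in [17, Proposition 3.4] asks for $\Omega(Nm)$ edges between hidden layers, regardless of depth. For labels in $Y_1$, our network has $Nm^{O(1/L)}$ such edges. Condition (1) shows why depth matters: the parameter counts per data point multiply across layers.

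**Exactness.** Like [17], we study exact interpolation. Theorem 3.2 also excludes approximation with arbitrarily small error, but it gives no bound at a prescribed tolerance. The hard latent parameters can be rational, since the exceptional ones lie in the zero set of a nonzero polynomial.

## 4 Separation of consecutive depths

The bounds above separate depth $L$ from depth about $2L$. By changing the label set, we can separate $L$ from $L+1$.

**Theorem 4.1.** *For every $L\ge3$ and all sufficiently large $N$, there is a set $Y$ of at most $N$ label vectors such that*

$$n_L(Y,N)\ \ge\ N^{1/(48L^2)}\;n_{L+1}(Y,N).$$

The proof, in Appendix C, is a hybrid argument of the usual kind in hierarchy theorems. If one layer could always be removed cheaply, we could repeatedly shorten the network of Theorem 3.4 and contradict Corollary 3.3. The set $Y$ consists of the vectors entering one layer of that network. The argument does not identify which layer.

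## 5 Conclusion and future work

We showed that the polynomial benefit of depth for memorization continues at every depth once labels are structured vectors. For polynomial curves, the factor $\sqrt m$ of [17] can be reduced to $m^{\Theta(1/L)}$ and no further. Our bounds match up to constants at $L=3$, while for even $L\ge4$ the exponents of $m$ differ by a factor of two. Open problems include 1) closing this gap, and 2) proving a hierarchy at inverse-polynomial tolerance.

## A Proofs of Theorem 3.2 and Corollary 3.3

### A.1 Proof of Theorem 3.2

Let $\mathcal H$ be the space of polynomials in $(y_1,\dots,y_N)\in(\mathbb R^m)^N$ that are homogeneous of degree $r$ in each $y_i$. Then

$$\dim\mathcal H=\binom{m+r-1}{r}^N\ge(m/r)^{rN}.$$

**Lemma A.1.** *Every nonzero $H\in\mathcal H$ is nonzero at almost every choice of the latent parameters.*

*Proof.* First let $N=1$, and suppose that $H(\sum_k\lambda_k\gamma(t_k))$ is the zero polynomial in unconstrained variables $\lambda,t$. The coefficient of $\lambda_1\cdots\lambda_r$ is

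$$r!\,\widetilde H(\gamma(t_1),\dots,\gamma(t_r)),$$

where $\widetilde H$ is the symmetric multilinear form of $H$. The vectors $\gamma(t)$ span $\mathbb R^m$, so $\widetilde H=0$ and $H=0$. Thus substitution is an injective linear map when $N=1$.

For general $N$, substitution is the $N$-fold tensor product of this map, and is again injective. The resulting nonzero polynomial is homogeneous in the mixture weights of each label. It therefore remains nonzero when each set of weights is constrained to sum to one, and its zero set has measure zero. ∎

Write the inputs as $x_i=x_0+c_iu$. The $k$-th node of layer 1 receives an affine function of $c_i$, so on these inputs layer 1 is described by $W_1=2d_1$ parameters. Each layer $l\ge2$ has $W_l$ parameters.

A *pattern* assigns a linear piece of $\sigma$ to every pair of a data point and a hidden node. Fix a pattern, and replace each activation by the assigned affine function. By induction over the layers, each coordinate of the output $F_i(\theta)$ at $x_i$ is then a polynomial of degree at most one in the parameters of each layer.

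For $H\in\mathcal H$, the polynomial $H(F_1(\theta),\dots,F_N(\theta))$ has degree at most $rN$ in the parameters of each layer. Such polynomials form a space of dimension

$$\prod_{l=1}^L\binom{W_l+rN}{rN}\le\Big(\prod_{l=1}^Le\Big(1+\frac{W_l}{rN}\Big)\Big)^{rN}<\dim\mathcal H,$$

where the last step is (1). Hence some nonzero $H\in\mathcal H$ satisfies $H(F_1,\dots,F_N)\equiv0$.

Choose one such $H$ for each of the finitely many patterns. The union of their zero sets is closed and contains $(f_\theta(x_i))_{i\in[N]}$ for every $\theta$. By Lemma A.1, almost every label tuple lies outside this union, and so has positive distance from it. ∎

### A.2 Proof of Corollary 3.3

Consider an architecture whose node count $n$ violates the stated bound. Then $n\le\sqrt{Nm}$. Since $m^3\le N$, we have $W_1\le2n\le2N$ and $W_L\le2mn\le2N$. Every other $W_l$ is at most $n^2$. The left side of (1) is therefore at most

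$$9e^L\Big(1+\frac{n^2}{rN}\Big)^{L-2}<\frac{9e^L}{200^{L-2}}\cdot\frac mr<\frac mr,$$

where we used $9e^3<200$.

So Theorem 3.2 applies to this architecture. There are finitely many such architectures, and hence a single dataset defeats all of them. Its labels form the required subset. ∎

## B Proof of Theorem 3.4

### B.1 Proof sketch

Put $s=\lceil(m/r)^{1/h}\rceil$, so that $m\le rs^h\le2^hm\le\kappa m$. We memorize a short code for each label and then decode it.

**Proposition B.1.** *Under the hypotheses of Theorem 3.4, for any $N$ labels $y_i\in Y_r$ there are codes $c_i$ of dimension at most $\kappa rs$ and a ReLU FNN that maps each $c_i$ to $y_i$. This decoder has $2h-1$ hidden layers and at most $\kappa\sqrt{Nrs}$ nodes. The code dimension and the widths depend only on $N,m,r,h$.*

Fact 2.1 maps $x_i$ to $c_i$ with two hidden layers and $\kappa\sqrt{Nrs}$ nodes. Merging its output map with the first affine map of the decoder gives $2h+1$ hidden layers. Since $s\le2(m/r)^{1/h}$, Theorem 3.4 follows.

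The rest of this appendix proves the proposition. The decoder performs $h-1$ polynomial multiplications, using two layers for each, and has one final layer that reads off coefficients. The output map can perform any change of basis, so we assume $\gamma(t)=(1,t,\dots,t^{m-1})$.

### B.2 Preparation: choose the spheres

**Lemma B.2** (after Behrend [4]). *For every $D\ge2$, there are positive integers $p=O(\sqrt{\log D})$, $q$ and $R$ with the following properties:*

- *the box $Z=\{0,\dots,q-1\}^p$ contains a set $\Sigma$ of at least $D$ vectors of squared norm $R$;*
- *the box $U=\{-q,\dots,2q\}^p$ has at most $D\,2^{O(\sqrt{\log D})}$ elements.*

*Proof.* Take $p=\lceil\sqrt{\log D}\rceil+2$ and $q=\lceil(pD)^{1/(p-2)}\rceil=2^{O(\sqrt{\log D})}$. The squared norm takes at most $pq^2$ values on $Z$, so some value $R$ occurs at least $q^{p-2}/p\ge D$ times. This value is positive because $D\ge2$. Finally, $|U|\le(4q)^p\le8^pq^2pD$. ∎

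For each $l=2,\dots,h$, apply the lemma with $D=2rs^l$. We obtain $Z_l,\Sigma_l,U_l,R_l$ with

$$2rs^l\le|\Sigma_l|\le|Z_l|\le|U_l|\le\kappa rs^l,\qquad Z_l\pm\Sigma_l\subseteq U_l.\tag{2}$$

Let $Z_1$ be a singleton, and put $M=\max_l|Z_l|\le\kappa m$.

By repeating labels, we may assume that $N$ is a multiple of $s^{h-1}M^2$. This number is at most $\kappa m^3$, so $N$ grows by a factor of at most $\kappa$. Index the labels by $i=0,\dots,N-1$. For $0\le l<h$, the *$l$-block* of $i$ is the set of indices $i'$ with $\lfloor i'/s^l\rfloor=\lfloor i/s^l\rfloor$.

### B.3 Labels: factor and share

The entries of $y_i$ are the first $m$ coefficients of the power series

$$\sum_{k=1}^r\frac{\lambda_{ik}}{1-t_{ik}X}=\frac{P_{0,i}(X)}{Q_{0,i}(X)},\qquad Q_{0,i}=\prod_{k=1}^r(1-t_{ik}X),\quad\deg P_{0,i}<r.$$

For $1\le l<h$, let $Q_{l,i}$ be the product of $Q_{0,i'}$ over the $l$-block of $i$. Put $C_{l,i}=Q_{l,i}/Q_{l-1,i}$, which is a polynomial. Since $Q_{h-1,i}(0)=1$, we can also define $C_{h,i}$ as the power series $1/Q_{h-1,i}$ truncated to degree less than $m$. Set

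$$P_{l,i}=P_{l-1,i}\,C_{l,i}\qquad(1\le l\le h).$$

For $l<h$, the polynomial $P_{l,i}$ is $P_{0,i}$ times $s^l-1$ factors of degree at most $r$. This gives the following facts.

- **(F1)** $\deg P_{l,i}<rs^l$ for $l<h$, and $\deg P_{h,i}<rs^{h-1}+m\le2rs^h$.
- **(F2)** $C_{l,i}$ depends only on the $(l-1)$-block of $i$.
- **(F3)** $P_{h,i}\equiv P_{0,i}/Q_{0,i}\pmod{X^m}$, so its first $m$ coefficients are $y_i$.

### B.4 Codes: assign the addresses

Let $\tau=\lfloor i/s^{h-1}\rfloor$, $\tau_0=\tau\bmod M$, and $\tau_1=\lfloor\tau/M\rfloor\bmod M$. Enumerate each $Z_l$ starting from zero, and let $z_l(i)$ be its element with number $\tau_{(l\bmod2)}\bmod|Z_l|$. All these quantities are constant on every block.

Fix $2\le l\le h$. There are $G_l=N/s^{l-1}$ blocks at level $l-1$, and the pair $(\tau_0,\tau_1)$ is uniformly distributed over them. The elements $z_{l-1}$ and $z_l$ depend on different members of this pair. Each residue modulo $|Z_l|$ has at most $2M/|Z_l|$ representatives below $M$, and likewise for $Z_{l-1}$. Hence any given value of $(z_{l-1},z_l)$ is taken by at most

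$$\frac{4G_l}{|Z_{l-1}||Z_l|}\le\frac{B_l^2}{|Z_{l-1}|}$$

of these blocks, where $B_l=\lceil2\sqrt{G_l/|Z_l|}\,\rceil$.

Number the blocks with this value injectively by pairs $(\rho,\beta_l)$, with $\rho\in[\lceil B_l/|Z_{l-1}|\rceil]$ and $\beta_l\in[B_l]$. Using a fixed bijection, encode $(z_{l-1},\rho)$ as an integer $\alpha_l\in[A_l]$, where $A_l\le B_l+M$. We call $(\alpha_l(i),\beta_l(i),z_l(i))$ the *address* of $i$ at stage $l$. It has two properties.

- **(A1)** The address determines the $(l-1)$-block of $i$, and so by (F2) it determines $C_{l,i}$.
- **(A2)** The integer $\alpha_l(i)$ determines $z_{l-1}(i)$.

The code $c_i$ consists of the $rs$ coefficients of $P_{1,i}$ and, for each stage, all monomials of degree at most four in the entries of the address. There are $(\log m)^{O(1)}$ such monomials, so the code has dimension at most $\kappa rs$. We copy the monomials through every layer using $t=\sigma(t)-\sigma(-t)$.

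The remaining nodes come in pairs, which we call *units*. A unit has a *signal* $\varphi$, which is an affine function of the preceding layer. It also has a *gate* $\Gamma$, which is a polynomial of degree at most four in an address and takes nonnegative integer values. Because the monomials are copied, $\Gamma$ is an affine function of the preceding layer too. If $K$ exceeds $|\varphi|$ on all $N$ codes, then

$$\sigma(\varphi-K\Gamma)-\sigma(-\varphi-K\Gamma)=\begin{cases}\varphi&\text{if }\Gamma=0,\\0&\text{otherwise.}\end{cases}$$

This difference is the *value* of the unit, and the next layer can read it linearly. We call the unit *open* when $\Gamma=0$.

### B.5 Stages 2 to $h$: evaluate and multiply

Fix a stage $l$, and choose distinct real numbers $\xi_u$ for $u\in U_l$. The stage has two layers.

**Evaluation layer.** There is a unit for each $(\alpha,u)\in[A_l]\times U_l$, with gate

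$$(\alpha-\alpha_l(i))^2+\big(\|u-z_l(i)\|^2-R_l\big)^2 .$$

We choose the signals inductively so that, on input $c_i$,

$$\text{every open unit }(\alpha,u)\text{ has value }P_{l-1,i}(\xi_u).\tag{3}$$

For $l=2$, we take the signal $P_{1,i}(\xi_u)$, which is linear in $c_i$.

**Multiplication layer.** There is a unit for each $(\beta,v)\in[B_l]\times U_l$, with gate

$$(\beta-\beta_l(i))^2+\big(\|v-z_l(i)\|^2-R_l\big)^2 .$$

Its signal is a weighted sum of the values in the evaluation layer. The weight from $(\alpha,u)$ to $(\beta,v)$ is $C_{l,i'}(\xi_u)$ if

$$\|u-v\|^2=4R_l\quad\text{and}\quad\Big(\alpha,\beta,\frac{u+v}2\Big)\text{ is the address of some index }i',$$

and it is zero otherwise. By (A1), this weight does not depend on the choice of $i'$.

**Lemma B.3.** *Assume (3), and put $z=z_l(i)$. For each $w\in\Sigma_l$, the unit $(\beta_l(i),z-w)$ has value $P_{l,i}(\xi_{z+w})$ on input $c_i$.*

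*Proof.* Put $v=z-w$. The unit $(\beta_l(i),v)$ is open. Every open evaluation unit $(\alpha,u)$ has $\alpha=\alpha_l(i)$ and $\|u-z\|^2=R_l$. For such a unit, the parallelogram law gives

$$\|u-v\|^2+\|u+v-2z\|^2=4R_l.$$

Thus only $u=2z-v=z+w$ can contribute. By (2) the unit $(\alpha_l(i),z+w)$ exists, and it is open. The midpoint of $u$ and $v$ is $z$, so the weight is $C_{l,i}(\xi_{z+w})$. Multiplying by the value in (3) proves the claim. ∎

**Passing to the next stage.** Let $g_{\beta,v}$ denote the values in the multiplication layer. For each $z\in Z_l$, let $I_{l,z}(g)$ be the unique polynomial of degree less than $|\Sigma_l|$ with

$$I_{l,z}(g)(\xi_{z+w})=\sum_{\beta\in[B_l]} g_{\beta,z-w}\qquad\text{for all }w\in\Sigma_l.$$

For fixed $z$, this polynomial depends linearly on $g$. Units with $\beta\ne\beta_l(i)$ have value zero, and $\deg P_{l,i}<|\Sigma_l|$ by (F1) and (2). So Lemma B.3 gives

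$$I_{l,z_l(i)}(g)=P_{l,i}\quad\text{on input }c_i.\tag{4}$$

Now suppose $l<h$, and consider an evaluation unit $(\alpha,u)$ of stage $l+1$. The integer $\alpha$ encodes an element $z\in Z_l$. We give this unit the signal $I_{l,z}(g)(\xi_u)$, where $\xi_u$ is its evaluation point at stage $l+1$. If the unit is open, then $z=z_l(i)$ by (A2). Hence (4) implies (3) for stage $l+1$, which completes the induction.

### B.6 Last layer to output: read the coefficients

The last hidden layer has a unit for each $(z,j)\in Z_h\times\{0,\dots,m-1\}$. Its gate is $\|z-z_h(i)\|^2$, and its signal is the coefficient of $X^j$ in $I_{h,z}(g)$. Output $j$ sums the values of these units over $z$. By (4) and (F3), the output on $c_i$ is $y_i$.

It remains to count nodes. By (2), each layer of stage $l$ has at most

$$(B_l+M)|U_l|\le\Big(2\sqrt{\frac{N}{rs^{2l-1}}}+1+M\Big)\kappa rs^l\le\kappa\sqrt{Nrs}+\kappa m^2$$

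units. The last layer has $m|Z_h|\le\kappa m^2$ units, and copying the monomials takes at most $\kappa$ nodes per layer. There are $2h-1\le\kappa$ hidden layers, and $m^2\le\sqrt N$. The total is therefore at most $\kappa\sqrt{Nrs}$. This proves Proposition B.1 and Theorem 3.4. ∎

## C Proof of Theorem 4.1

Fix $L\ge3$, and set

$$r=1,\qquad m=\lfloor N^{1/4}\rfloor,\qquad h=2(L-2),\qquad L^*=2h+2.$$

Then $L^*-L=3(L-2)$, and for large $N$ the hypotheses of Theorem 3.4 hold. Corollary 3.3 provides a set $Y^*$ of at most $N$ labels with

$$n_L(Y^*,N)=\Omega\big(\sqrt N\,m^{1/(2(L-2))}\big).$$

Apply Proposition B.1 to a list containing all elements of $Y^*$. Fix the resulting decoder and one code for each element. Together with the two hidden layers from Fact 2.1, the decoder forms an $L^*$-layer architecture with

$$n\le\sqrt N\,m^{1/(4(L-2))+o(1)}$$

hidden nodes. Consequently,

$$n_L(Y^*,N)\ge N^{1/(16(L-2))-o(1)}\,n.\tag{5}$$

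For $3\le l\le L^*$, the vector $\boldsymbol W^la^{l-1}+\boldsymbol b^l$ is computed by the fixed decoder from the code. It is thus a function $\psi_l(y)$ of the label $y\in Y^*$ alone. Put $Y^{(l)}=\psi_l(Y^*)$, so that $Y^{(L^*)}=Y^*$. We claim that

$$n_L(Y^{(L)},N)\le n,\qquad n_{L+1}(Y^{(l+1)},N)\le n_L(Y^{(l)},N)+n\quad(L\le l<L^*).\tag{6}$$

For the first inequality, take any dataset with labels $\psi_L(y_i)$. Memorize the codes of the $y_i$ by Fact 2.1, and run the decoder up to the affine map of layer $L$.

For the second, take any dataset with labels $\psi_{l+1}(y_i)$. Fit the labels $\psi_l(y_i)$ with an optimal $L$-layer network. Then apply ReLU to its outputs, followed by the affine map of layer $l+1$. This adds one layer and at most $n$ nodes.

Now let $T_l=\max\{n,\ n_L(Y^{(l)},N)\}$. By (6), $T_L=n$. By (5), some $l$ with $L\le l<L^*$ satisfies

$$\frac{T_{l+1}}{T_l}\ge\Big(\frac{T_{L^*}}{T_L}\Big)^{1/(3(L-2))}\ge N^{1/(48(L-2)^2)-o(1)}\ge2N^{1/(48L^2)}$$

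for large $N$. Take $Y=Y^{(l+1)}$, which has at most $N$ elements. Since $T_{l+1}>n$, we have $n_L(Y,N)=T_{l+1}$. By (6), $n_{L+1}(Y,N)\le2T_l$, and the theorem follows. ∎
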